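\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\spn[1]{{\left\|#1\right\|_{sp}}}
\newcommand\ind[1]{\mathbf{1}[#1]}
\def\G{{\cal G}}
\def\Loss{{\cal L}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\KL{\mathrm{KL}}

\title{On the Cost of Compressing the Non-Stationary Policies \\ of Approximate Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When Value Iteration is run with errors of span at most $\epsilon$ on a finite $\gamma$-discounted Markov Decision Process, looping over the last $m$ greedy policies loses at most $B_m=\frac{\gamma\epsilon}{(1-\gamma)(1-\gamma^m)}$ from every state, once the run is in its steady regime (Scherrer, 2012). We ask whether less memory would do. We consider procedures that, like policy cloning, may use all the greedy policies and the exact transition probabilities, but neither the rewards nor the values. If the numbers of states and actions are unrestricted, such a procedure can save at most one memory state: no randomized controller with $m$ memory states can guarantee less than $B_{m+1}$, and the best guarantee for a stationary randomized policy is exactly $(1-\frac{\gamma}{4})B_1$. More is possible on small problems. With $N$ states and at least $\frac{1}{1-\gamma}$ iterations in the steady regime, cloning the loop gives a stationary randomized policy that loses $O\big(\frac{\sqrt{\ln N}}{(1-\gamma)^{3/2}}\epsilon\big)$ from every state. A deterministic example with two actions and $O(\frac{1}{1-\gamma})$ states shows that no procedure of this kind can lower the exponent $3/2$, and that the exponent remains $2$ if the stationary policy must be deterministic.
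\end{abstract}

\vspace{1cm}
Consider a Markov Decision Process (MDP) with $N$ states, finitely many actions, transition kernel $P$, reward $r$ and discount factor $\gamma\in(0,1)$, and write $H=\frac{1}{1-\gamma}$. Approximate Value Iteration starts from a value $v_0$ and computes, for $j\ge1$,
\begin{equation}
\pi_j\in\G v_{j-1},\qquad v_j=T_{\pi_j}v_{j-1}+\epsilon_j. \label{avi}
\end{equation}
Here $T_\pi v=r_\pi+\gamma P_\pi v$, the set $\G v$ contains the deterministic policies that are greedy for $v$, and $\epsilon_j$ is an error. We write $T$ for the Bellman optimality operator, $v_*$ for the optimal value, and $\spn{f}=\max f-\min f$. Let $\pi_{k,m}$ be the loop that plays $\pi_k,\pi_{k-1},\dots,\pi_{k-m+1}$ and then starts again. Our starting point is the following result.

\begin{theorem}[Scherrer {\cite[Theorem 2]{scherrer}}]
\label{known}
If $\spn{\epsilon_j}\le\epsilon$ for all $j<k$, then for $1\le m\le k$,
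\[
\|v_*-v_{\pi_{k,m}}\|_\infty\le\frac{1}{1-\gamma^m}\left(\frac{\gamma-\gamma^k}{1-\gamma}\epsilon+\gamma^k\spn{v_*-v_0}\right).
\]
\end{theorem}

We fix $\epsilon>0$, and call a run \emph{steady} if
\[
\spn{v_*-v_0}\le H\epsilon\qquad\text{and}\qquad\spn{\epsilon_j}\le\epsilon\ \text{ for all }j.
\]
The first condition only removes the transient. Indeed, the second one gives $\spn{v_*-v_j}\le\gamma\spn{v_*-v_{j-1}}+\epsilon$. So any run with errors of span at most $\epsilon$ becomes steady, for any slightly larger $\epsilon$, once its first iterations are dropped. If its values are periodic in $j$, it is steady from the start. For a steady run, the bound of Theorem~\ref{known} is at most
\[
B_m=\frac{\gamma H\epsilon}{1-\gamma^m},
\]
which decreases from order $H^2\epsilon$ at $m=1$ to order $H\epsilon$ at $m\ge H$.

Lesner and Scherrer \cite{lesner} proved that the loop can attain this bound. Their result leaves open whether a better use of the same policies would need less memory. There is a natural candidate, which we call \emph{cloning}: simulate a long loop, and record the discounted frequency of each action in each state. The resulting stationary policy has the same expected value as the loop, whatever the reward, under the initial distribution of the simulation \cite[Chapter 3]{altman}. Theorem~\ref{known}, however, holds from \emph{every} state. We study how much of this uniform guarantee can survive cloning, or any other compression that uses the same information.

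A \emph{controller with $m$ memory states} has a fixed initial memory $q_0\in\{1,\dots,m\}$. At time $t$, it draws its action and its next memory $(a_t,q_{t+1})$ from a distribution $\sigma(\cdot\,|s_t,q_t)$. The loop $\pi_{k,m}$ is such a controller, and $m=1$ gives the stationary randomized policies. Given the \emph{data} $(P,\pi_1,\dots,\pi_k)$, we call a reward \emph{compatible} if some steady run of \eqref{avi} with this reward generates $\pi_1,\dots,\pi_k$. The guarantee that the data provide for a controller $\sigma$ is
\[
\Loss(\sigma)=\sup_{r\text{ compatible}}\|v_*-v_\sigma\|_\infty .
\]
Thus $\Loss(\pi_{k,m})\le B_m$. A lower bound on $\Loss(\sigma)$ for all $\sigma$ applies to every procedure that builds a controller from the data, with no limit on computation or simulation. It does not apply to procedures that also read the rewards or the values $v_j$.

Our first result is that, even on very simple dynamics, no stationary policy retains the order $H\epsilon$.

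\begin{theorem}
\label{path}
For every integer $M\ge H/2$, there exist a deterministic kernel with $3M$ states and two actions, and a sequence of policies $(\pi_j)$, such that for every $k$, every stationary randomized policy $\pi$ satisfies
\[
\Loss(\pi)\ge\frac{\gamma^2}{8}H^{3/2}\epsilon,
\]
and every stationary deterministic policy satisfies $\Loss(\pi)\ge\frac{\gamma^2}{8}H^2\epsilon$.
\end{theorem}

In the example, the greedy policies played in reverse order sweep a path from end to end, and so they rarely repeat a move. A stationary policy on a path is a reversible chain, and must repeat some move about $\sqrt H$ times. Any one of the moves may carry a penalty of order $H\epsilon$ without changing the greedy policies.

\begin{proof}
\emph{The data.} The states are $M$ \emph{sites} $x\in\{1,\dots,M\}$ and $2M$ \emph{arcs} $z\in\Z_{2M}$. Site $x$ owns the arcs $x-1$ and $-x$, so the arcs $z$ and $z^*=-1-z$ have the same owner. The two actions at a site lead to its two arcs. From arc $z$, both actions lead to the owner of $z+1$. In two steps, one therefore moves from site $x$ to $\min(x+1,M)$ through arc $x-1$, or to $\max(x-1,1)$ through arc $-x$.

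Say that $z$ is \emph{active at $j$} if $z\equiv\lfloor j/2\rfloor\pmod 2$. Each site has exactly one active arc, and $\pi_j$ chooses it. At the arcs, $\pi_j$ takes the first action.

\emph{Compatible rewards.} Fix any arc $z_0$, and set
\[
c=\frac{H\epsilon}{4M}\le\frac\epsilon2,\qquad G=2Mc\gamma^2=\frac{\gamma^2H\epsilon}{2}.
\]
Give reward $-G$ to the action that chooses $z_0$, and reward $0$ to all others. Then $v_*=0$. We claim that this reward is compatible. Define
\[
\phi(z_0+1+i)=c\Big(i+\frac{\gamma^2}{1-\gamma^2}\Big)\qquad(0\le i<2M),
\]
so that $\phi(z+1)-\phi(z)=c-2Mc\,\ind{z=z_0}$. For every integer $j$, let
\begin{align*}
v_j(x)&=-\phi(\text{the arc of $x$ that is active at }j)&&\text{at a site }x,\\
v_j(z)&=\gamma v_{j-1}(\text{the owner of }z+1)-\epsilon\,\ind{z\text{ is not active at }j+1}&&\text{at an arc }z.
\end{align*}
The errors at the arcs are $0$ or $-\epsilon$. Now take a site, and let $z$ be its active arc at $j$. Its arcs $z$ and $z^*$ lead to the owners of $z+1$ and of $(z^*+1)^*=z-1$. Both $z+1$ and $z-1$ are active at $j-2$. The values of the two actions with respect to $v_{j-1}$ are therefore
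\begin{align*}
-G\,\ind{z=z_0}-\gamma^2\phi(z+1)&=-\gamma^2(\phi(z)+c),\\
-G\,\ind{z^*=z_0}-\gamma^2\phi(z-1)-\gamma\epsilon&\le-\gamma^2(\phi(z)-c)-\gamma\epsilon .
\end{align*}
Since $2c\gamma<\epsilon$, the active arc is the only greedy choice. Writing $z=z_0+1+i$, the error at the site is
\[
-\phi(z)+\gamma^2(\phi(z)+c)=-(1-\gamma^2)ci,
\]
which lies in $[-\epsilon,0]$ because $(1-\gamma^2)2Mc=\frac{1+\gamma}{2}\epsilon$. All errors thus have span at most $\epsilon$. The values have period $4$, so the run is steady and the claim holds.

\emph{The loss.} Let $\pi$ be stationary, and let $\pi(z)$ be the probability that it chooses $z$ at the owner of $z$. Let $R$ be its two-step transition matrix on the sites, and $\lambda$ an invariant distribution of $R$. The net flow across each edge of the path is zero, so $\lambda(x)R(x,y)=\lambda(y)R(y,x)$ for all $x,y$. Choose an arc $z_0$, with owner $x_0$, that maximizes the flow $\lambda(x_0)\pi(z_0)$, and call this maximum $F>0$. Then $\lambda(x)\le2F$ and $\lambda(x)R(x,x+1)\le F$ for all $x$.

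Let $u=(I-\gamma^2R)^{-1}\mathbf 1_{\{x_0\}}$. With the penalty on $z_0$, the loss of $\pi$ from $x_0$ is $G\pi(z_0)u(x_0)$. The bilinear form ${\cal E}(f,h)=\sum_x\lambda(x)f(x)\,[(I-\gamma^2R)h](x)$ is symmetric, and
\[
{\cal E}(h,h)=(1-\gamma^2)\sum_x\lambda(x)h(x)^2+\gamma^2\sum_{x<M}\lambda(x)R(x,x+1)\big(h(x+1)-h(x)\big)^2\ge0 .
\]
Take $h(x)=\omega^{|x-x_0|}$, where $\omega\in(0,1)$ solves $\gamma^2=\frac{2\omega}{1+\omega^2}$. Using the two bounds by $F$, and extending the sums to all integers, we get
\[
{\cal E}(h,h)\le2F\,\frac{(1-\gamma^2)(1+\omega^2)+\gamma^2(1-\omega)^2}{1-\omega^2}=2F\,\frac{1-\omega^2}{1+\omega^2}=2F\sqrt{1-\gamma^4}.
\]
We also have ${\cal E}(h,u)=\lambda(x_0)$ and ${\cal E}(u,u)=\lambda(x_0)u(x_0)$. The Cauchy--Schwarz inequality then gives $u(x_0)\ge\lambda(x_0)/{\cal E}(h,h)$. As $1-\gamma^4\le4/H$, the loss is at least
\[
\frac{GF}{{\cal E}(h,h)}\ge\frac{G}{2\sqrt{1-\gamma^4}}\ge\frac{G\sqrt H}{4}=\frac{\gamma^2}{8}H^{3/2}\epsilon .
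\]
If $\pi$ is deterministic, then $R$ has a cycle of length $1$ or $2$. Penalizing an arc of this cycle gives a loss of at least $G/(1-\gamma^4)\ge GH/4=\frac{\gamma^2}{8}H^2\epsilon$.
\end{proof}

In this proof the reward is chosen after the policy, but drawing the policy at random does not help either. Take $\lceil2M\ln\frac1\delta\rceil$ disjoint copies of the example, and penalize an independent uniform arc in each. For any stationary policy, with probability at least $1-\delta$, some copy has its penalty on the arc selected in the proof, and the same loss occurs there.

We now show that cloning attains the exponent $3/2$. We use the mechanism behind Theorem~\ref{known} in the following form. Let
\[
g(s,a)=v_*(s)-r(s,a)-\gamma\sum_{s'}P(s'|s,a)v_*(s')\ge0
\]
be the gap of action $a$ in state $s$. By telescoping, the loss of any controller from $s_0$ equals $\E\sum_{t\ge0}\gamma^tg(s_t,a_t)$.

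\begin{lemma}
\label{segment}
In a steady run, let $1\le\ell\le j\le k$. If one plays $\pi_j,\pi_{j-1},\dots,\pi_{j-\ell+1}$ from any state, then $\E\sum_{t<\ell}\gamma^tg(s_t,a_t)\le\gamma H\epsilon$.
\end{lemma}

\begin{proof}
Shifting $v_0$ and the errors by constants leaves the greedy sets unchanged. We may thus assume that $v_*-H\epsilon\le v_0\le v_*$ and $-\epsilon\le\epsilon_i\le0$. By induction, $v_*-H\epsilon\le v_i\le v_*$, and $u_i=v_*-Tv_{i-1}$ takes its values in $[0,\gamma H\epsilon]$. Set $u_0=0$. Since $v_*-v_{i-1}\ge u_{i-1}$,
\[
u_i=g_{\pi_i}+\gamma P_{\pi_i}(v_*-v_{i-1})\ge g_{\pi_i}+\gamma P_{\pi_i}u_{i-1}.
\]
Applying this inequality $\ell$ times bounds the expected sum by $u_j(s_0)\le\gamma H\epsilon$.
\end{proof}

Run $\pi_{k,k}$ from a uniformly random state, and let $j_t$ be the index of the policy used at time $t$. Set
\[
\nu(s,j)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,\ j_t=j),\qquad\rho(j|s)=\frac{\nu(s,j)}{\sum_i\nu(s,i)} .
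\]
The \emph{clone} $\bar\pi$ is the stationary policy that, at each visit to $s$, draws a fresh index $j$ from $\rho(\cdot|s)$ and plays $\pi_j(s)$. It depends only on the data.

\begin{theorem}
\label{clone}
For all data with $N$ states,
\[
\Loss(\bar\pi)\le B_k\left(1+\sqrt{2H\ln N}\right).
\]
In particular, if $k\ge H$, then $\Loss(\bar\pi)\le1.6\,H\epsilon\,\big(1+\sqrt{2H\ln N}\big)$.
\end{theorem}

The equality of the average values of $\bar\pi$ and $\pi_{k,k}$ would by itself only give $NB_k$. Theorem~\ref{clone} says that the clone, which has no memory, enjoys the guarantee of a loop of length about $\sqrt{H/\ln N}$. When $k\ge H$ and the number of states is allowed to be any fixed polynomial in $H$, Theorem~\ref{path} shows that this is optimal among stationary policies up to a factor $O(\sqrt{\ln H})$.

\begin{proof}[Proof of Theorem~\ref{clone}]
Fix a compatible reward and a state $s_0$. Under the loop, $(s_t,j_t)$ is a Markov chain. Let $K$ be its transition matrix, and $\mu$ the uniform distribution on the pairs $(s,k)$. Then
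\[
\nu=(1-\gamma)\mu+\gamma\nu K .
\]
Let $W(s,j)$ be the loss of the loop started in state $s$ at index $j$. It satisfies $(W-\gamma KW)(s,j)=g(s,\pi_j(s))$. We cut the trajectory each time the index returns to $k$, and apply Lemma~\ref{segment} to each piece. This gives
\[
0\le W(s,j)\le\gamma H\epsilon\Big(1+\frac{\gamma^j}{1-\gamma^k}\Big)\le2B_k,\qquad W(s,k)\le B_k .
\]
Let $d=(1-\gamma)\delta_{s_0}+\gamma dP_{\bar\pi}$ be the discounted state distribution of $\bar\pi$ from $s_0$. Define two distributions on pairs,
\[
\alpha(s,j)=d(s)\rho(j|s),\qquad\beta=(1-\gamma)\delta_{(s_0,k)}+\gamma\alpha K .
\]
Both have state marginal $d$, and
\begin{equation}
(v_*-v_{\bar\pi})(s_0)=H\,\alpha(W-\gamma KW)=W(s_0,k)+H\,(\alpha-\beta)W. \label{decomp}
\end{equation}
It remains to show that $\alpha$ and $\beta$ are close. The distributions $\alpha$ and $\nu$ have the same conditional $\rho$, and $\nu$ gives positive mass to every state. Hence $\KL(\alpha\|\nu)$ is finite, and the chain rule for relative entropy gives
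\[
\KL(\beta\|\nu)=\KL(\alpha\|\nu)+\KL(\beta\|\alpha).
\]
By joint convexity and the data processing inequality,
\[
\KL(\beta\|\nu)\le(1-\gamma)\KL(\delta_{(s_0,k)}\|\mu)+\gamma\KL(\alpha K\|\nu K)\le(1-\gamma)\ln N+\gamma\KL(\alpha\|\nu).
\]
It follows that $\KL(\beta\|\alpha)\le(1-\gamma)\ln N$. Pinsker's inequality now yields
\[
(\alpha-\beta)W\le\spn{W}\sqrt{\tfrac12\KL(\beta\|\alpha)}\le2B_k\sqrt{\frac{\ln N}{2H}},
\]
and \eqref{decomp} gives the first bound. For the second, $k\ge H$ implies $\gamma^k\le1/e$, so that $B_k\le1.6\,H\epsilon$.
\end{proof}

The dependence on $N$ cannot be removed. Our main result is that on large MDPs the plain loop is nearly optimal for every size of memory, although it uses neither $P$ nor the first $k-m$ policies.

\begin{theorem}
\label{main}
For every $m\ge1$ and $\delta\in(0,1)$, there exist a finite kernel and a sequence of policies $(\pi_j)$ such that, for every $k$, every controller $\sigma$ with $m$ memory states satisfies
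\[
\Loss(\sigma)\ge(1-\delta)B_{m+1}=(1-\delta)\frac{\gamma\epsilon}{(1-\gamma)(1-\gamma^{m+1})} .
\]
If $m=1$, it also satisfies $\Loss(\sigma)\ge(1-\delta)(1-\frac\gamma4)B_1$. For fixed $\delta$, $H\ge2$ and $m\le H$, the kernel has $O(H\ln H)$ actions and $\ln N=O(H\ln^2H)$.
\end{theorem}

For $k\ge m$, the best guarantee that $m$ memory states can offer on all MDPs thus lies between $B_{m+1}$ and $B_m$. The ratio of these two numbers is at most $1+\frac1m$.

For $m=1$ and $k\ge2$, the best guarantee is exactly $(1-\frac\gamma4)B_1$, so one cannot replace $B_{m+1}$ by $B_m$ in the theorem. To attain this value, toss a fair coin at each step to choose between $\pi_k$ and $\pi_{k-1}$. Given the tosses, cut the trajectory into maximal pieces along which the index decreases by one at each step. A piece starts at time $0$, and at each later time with probability $\frac34$. By Lemma~\ref{segment}, the loss is at most $\gamma H\epsilon\,(1+\frac34\gamma H)=(1-\frac\gamma4)B_1$.

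The proof uses an MDP in which $\pi_j$ plays action $j$ modulo $n$. The controller pays about $\gamma H\epsilon$ each time its action is not the previous one minus $1$, so it has to count. The difficulty is that the reward must read the previous action from the current state, while the controller, which knows $P$, must be unable to do so. We choose transitions that form a tree when seen from most starting states, and that also mix in one step. The reward can then read the previous action because it depends on the root of the tree.

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{The data.} Let $n\ge4$ be even, and let $D$ be an integer that is large with respect to $n$. Set $L=2n$ and $\eta=\frac1{D+1}$. Take a prime $p$ between $(nD)^{2L+3}$ and $2(nD)^{2L+3}$. The actions are the elements of $\Z_n$. The states are the elements of $\Z_p$, together with $n$ \emph{flags} $f_\theta$, $\theta\in\Z_n$.

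A \emph{letter} is a pair $b=(a,i)\in\Z_n\times\{1,\dots,D\}$. Each letter has a shift $\xi_b\in\Z_p$, chosen below, and acts on $\Z_p$ by $s\cdot b=3s+\xi_b$. A word $w=b_1\cdots b_t$ then acts by
\[
s\cdot w=3^ts+\sum_{\ell=1}^t3^{t-\ell}\xi_{b_\ell}.
\]
From $s\in\Z_p$, action $a$ leads to each of $s\cdot(a,1),\dots,s\cdot(a,D)$ and $f_{a-1}$ with probability $\eta$. From $f_\theta$, every action leads to $f_{\theta-1}$. The policy $\pi_j$ plays $j\bmod n$ in all states.

To choose the shifts, consider the expressions $s_0\cdot w+\xi_b$, where $|w|\le L$ and $b$ is a letter. We view them as linear forms over $\Z_p$ in the variables $s_0$ and $\xi$. There are at most $2(nD)^{L+1}$ of them. For given shifts, call a state $s_0\in\Z_p$ \emph{good} if distinct forms take distinct values at $(s_0,\xi)$. We want shifts such that
\begin{equation}
\text{at most $p/D$ states of $\Z_p$ are not good,} \label{good}
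\end{equation}
and such that
\begin{equation}
\Big|\frac1D\sum_{i=1}^D\exp\big(2\pi\sqrt{-1}\,y\,\xi_{(a,i)}/p\big)\Big|\le D^{-1/4}\qquad\text{for all }a\in\Z_n,\ y\in\Z_p\setminus\{0\}. \label{bias}
\end{equation}
Draw $s_0$ and the shifts independently and uniformly. Two distinct forms agree with probability $1/p$, so $s_0$ fails to be good with probability at most $2(nD)^{2L+2}/p\le\frac1{2D}$. By Markov's inequality, \eqref{good} holds with probability at least $\frac12$. By Hoeffding's inequality, applied to the real and imaginary parts, \eqref{bias} fails with probability at most $4np\,e^{-\sqrt D/4}$. This is less than $\frac12$ for large $D$. We fix shifts with both properties.

\emph{The tree of a good state.} The coefficients of the form $s_0\cdot w+\xi_b$ are integers between $0$ and $3^L<p$, and no carry occurs when they are written in base $3$. The form therefore determines the length of $w$, all letters of $w$ but the last, and the unordered pair made of this last letter and $b$. (If $w$ is empty, it determines $b$.) So, for a good $s_0$ and $|w|,|w'|\le L$, the equality
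\begin{equation}
s_0\cdot w+\xi_{b'}=s_0\cdot w'+\xi_b \label{coll}
\end{equation}
implies that either $(w,b')=(w',b)$, or $w=\bar wb$ and $w'=\bar wb'$ for some word $\bar w$.

Call the states $s_0\cdot w$ with $|w|\le L$ the \emph{nodes}, and those with $|w|<L$ the \emph{inner nodes}. We obtain two properties.
\begin{itemize}
\item[(i)] Distinct words give distinct nodes. This follows from \eqref{coll} with $b=b'$.
\item[(ii)] If $s\in\Z_p$ is not an inner node, then $s\cdot b$ is a node for at most one letter $b$. Indeed, suppose that $s\cdot b=s_0\cdot w$ and $s\cdot b'=s_0\cdot w'$ with $b\ne b'$. Then \eqref{coll} holds, so $w=\bar wb$, and $s=s_0\cdot\bar w$ is an inner node.
\end{itemize}

\emph{Compatible rewards.} Fix a good $s_0$ and any $\theta_0\in\Z_n$. The node $s=s_0\cdot w$ has \emph{depth} $|w|$. Its \emph{phase} is $\theta(s)=a-1$ if the last letter of $w$ is $(a,i)$, and we set $\theta(s_0)=\theta_0$. These are well defined by (i). Iteration indices are compared with actions and phases modulo $n$. Let
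\[
A=\frac{\epsilon}{1-\gamma+\eta},\qquad\kappa=\gamma(1-\eta),\qquad h_t=A(1-\kappa^{L-t}),\qquad c_t=A(\gamma-\kappa^{L-t}).
\]
Then $h_L=0$ and, for $t<L$,
\begin{equation}
c_t=\gamma\big((1-\eta)h_{t+1}+\eta A\big)=h_t-(1-\gamma)A\ge0 . \label{amp}
\end{equation}
At an inner node $s$ of depth $t$, set $r(s,a)=-c_t\ind{a\ne\theta(s)}$. All other rewards are $0$, so $v_*=0$. Define
\[
v_j(s)=-h_t\ind{j\ne\theta(s)}\ \text{ at a node of depth }t,\qquad v_j(f_\theta)=-A\,\ind{j\ne\theta},
\]
and $v_j=0$ elsewhere. We check \eqref{avi} for the three kinds of states.
\begin{itemize}
\item At an inner node $s$ of depth $t$, action $a$ leads to nodes of depth $t+1$ and phase $a-1$, or to $f_{a-1}$. By \eqref{amp}, its value with respect to $v_{j-1}$ is $-c_t\big(\ind{a\ne\theta(s)}+\ind{a\ne j}\big)$. Hence $a=j$ is greedy, and the error is $-(1-\gamma)A\,\ind{j\ne\theta(s)}$.
\item At a flag $f_\theta$, all actions are greedy, and the error is $-(1-\gamma)A\,\ind{j\ne\theta}$.
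\item At any other state, an action $a\ne j$ has value at most $-\gamma\eta A$, because $v_{j-1}(f_{a-1})=-A$. By (ii), action $j$ has value at least $-\gamma\eta A$. Hence it is greedy, and the error lies in $[0,\eta A]$.
\end{itemize}
The errors have span at most $(1-\gamma+\eta)A=\epsilon$, and the values have period $n$. The reward is therefore compatible.

\emph{From the loss to the number of breaks.} Fix a controller $\sigma$. In the \emph{free process}, $\sigma$ is run without the flags: $s_{t+1}=s_t\cdot(a_t,i_t)$, with $i_t$ uniform. Put $\theta_{t+1}=a_t-1$, and say that there is a \emph{break} at time $t$ if $a_t\ne\theta_t$. Let
\[
X(s_0,\theta_0)=\sum_{t<n}\gamma^t\Pr(\text{break at }t\mid s_0,\theta_0)\in[0,H].
\]
The true trajectory can be coupled with the free one until it jumps to a flag, which happens independently with probability $\eta$ at each step. If $s_0$ is good and $t<n$, then $s_t$ is an inner node of depth $t$ and phase $\theta_t$, and $c_t\ge\gamma A(1-\gamma^n)$. As no reward is positive, the loss from $s_0$ is at least $\gamma A(1-\gamma^n)(1-\eta)^nX(s_0,\theta_0)$. Let $\bar X$ be the mean of $X$ over $\Z_p\times\Z_n$. Averaging over $\theta_0$ and the good states, and using \eqref{good}, we get
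\begin{equation}
\Loss(\sigma)\ge\gamma A(1-\gamma^n)(1-\eta)^n\Big(\bar X-\frac HD\Big). \label{reduce}
\end{equation}

\emph{The state cannot serve as memory.} Start the free process from a uniform pair $(s_0,\theta_0)$. We compare it with the \emph{blind process}, which has the same start and the same controller, but in which each $s_t$ is a fresh uniform element of $\Z_p$. In both, $(s_t,q_t,\theta_t)$ is a Markov chain. We claim that their laws at time $t$ are within $tmnD^{-1/4}$ in $\ell_1$ distance.

Take the blind law at time $t$, under which $s_t$ is uniform, and apply one step of either process. Fix an output $(a,q')$ of the controller; it determines $(q_{t+1},\theta_{t+1})$. Let $\psi(s)\in[0,1]$ be the probability of this output given $s_t=s$. Jointly with this output, $s_{t+1}$ has the following density with respect to the uniform distribution: the constant $\E\psi$ after a blind step, and
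\[
\psi'(s')=\frac1D\sum_{i=1}^D\psi\big(3^{-1}(s'-\xi_{(a,i)})\big)
\]
after a free step. Multiplication by $3$ permutes $\Z_p$. By \eqref{bias}, averaging over the shifts multiplies each nonconstant Fourier mode by a number of modulus at most $D^{-1/4}$. With norms taken under the uniform distribution, Parseval's identity gives
\[
\|\psi'-\E\psi\|_1\le\|\psi'-\E\psi\|_2\le D^{-1/4}\|\psi\|_2\le D^{-1/4}.
\]
There are $mn$ outputs, so the two laws after this step are within $mnD^{-1/4}$. A step of the free process does not increase $\ell_1$ distances, and the claim follows by induction. If $Y$ denotes $\sum_{t<n}\gamma^t\Pr(\text{break at }t)$ in the blind process, we conclude that
\begin{equation}
\bar X\ge Y-Hmn^2D^{-1/4}. \label{blind}
\end{equation}

\emph{Counting the breaks of the blind process.} Let $\mu_q(a)$ be the probability that $\sigma$ plays $a$ with memory $q$ in a uniform state. Put $\hat\mu(a)=\max_q\mu_q(a)$, so that $\sum_a\hat\mu(a)\le m$. Given the first $t$ steps, which determine $q_t$, the probability that $a_t=a$ is $\mu_{q_t}(a)\le\hat\mu(a)$.

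Let $\tau_0=0$, and let $\tau_{i+1}$ be the minimum of $\tau_i+n$ and the time of the first break after $\tau_i$. Condition on the history up to the action $a$ played at time $\tau_i$. For $1\le\ell<n$, the event $\tau_{i+1}-\tau_i>\ell$ requires $a_{\tau_i+\ell}=a-\ell$. The conditional mean of $\tau_{i+1}-\tau_i$ is therefore at most
\[
1+\sum_{\ell=1}^{n-1}\hat\mu(a-\ell)\le m+1 .
\]
By Jensen's inequality and induction, $\E\gamma^{\tau_i}\ge\gamma^{i(m+1)}$, and so $\E\sum_i\gamma^{\tau_i}\ge\frac{1}{1-\gamma^{m+1}}$. Time $0$ is a break with probability $1-\frac1n$, and every $\tau_i$ in $\{1,\dots,n-1\}$ is a break. The times $\tau_i\ge n$ contribute at most $H\gamma^n$ to the sum. Hence
\begin{equation}
Y\ge\frac1{1-\gamma^{m+1}}-\frac1n-H\gamma^n . \label{count}
\end{equation}
If $m=1$, the actions are independent with law $\mu_1$. Since $n\ge4$ is even, the probability that a time $t\ge1$ is not a break is
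\[
\sum_a\mu_1(a)\mu_1(a-1)\le\mu_1(\text{even actions})\,\mu_1(\text{odd actions})\le\frac14 .
\]
In that case \eqref{count} also holds with $1+\frac34\gamma H=(1-\frac\gamma4)H$ in place of $\frac1{1-\gamma^{m+1}}$.

\emph{Conclusion.} Equations \eqref{reduce}, \eqref{blind} and \eqref{count} give
\[
\Loss(\sigma)\ge\frac{\gamma\epsilon\,(1-\gamma^n)(1-\eta)^n}{1-\gamma+\eta}\left(\frac1{1-\gamma^{m+1}}-\frac1n-H\gamma^n-\frac{Hmn^2}{D^{1/4}}-\frac HD\right),
\]
and the corresponding inequality for $m=1$. Both bounds of the theorem follow by taking first $n$ and then $D$ large enough. For fixed $\delta$ and $m\le H$, it suffices to take $n=O(H\ln H)$ and $D$ polynomial in $H$; such a $D$ can also be chosen to satisfy $4np\,e^{-\sqrt D/4}<\frac12$. Then $\ln N=\ln(p+n)=O(n\ln(nD))=O(H\ln^2H)$.
\end{proof}

This proof averages over a family of rewards that does not depend on $\sigma$. The bounds therefore also hold in expectation for procedures that draw their controller at random. Like the tightness examples of \cite{scherrer,lesner}, the construction uses the freedom to break ties in \eqref{avi}.

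Two questions remain open. For stationary policies, our bounds match up to logarithmic factors when $N$ is polynomial in $H$, and they give the exact constant when $N$ is unrestricted, but we do not know the right dependence on $N$ in between. We also do not know the best guarantee for $m\ge2$ memory states when $N$ is polynomial in $H$.

The closest earlier work is that of Scherrer \cite{scherrer} and of Scherrer and Lesner \cite{nips}, who present $m$ as a trade-off between memory and accuracy, together with the tightness result for the loop in \cite{lesner}. We are not aware of an earlier lower bound for arbitrary controllers built from the greedy policies. Xie and Jiang \cite{xie} suggest that the size of the loop explains why it is little used. They obtain stationary policies with error propagation linear in $H$ by changing the algorithm, as do Vieillard et al.\ \cite{vieillard}. Those methods use rewards and values, so they are consistent with our results.

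Several of our tools are borrowed. Replacing a policy by a stationary one with the same discounted frequencies is classical \cite{altman}, and is used for imitation with unknown rewards in \cite{syed}; what Theorem~\ref{clone} adds is a bound from every state that depends on $N$ only through $\sqrt{\ln N}$. The facts on relative entropy in its proof can be found in \cite{cover}. The contrast between sweeping a path and walking reversibly on it comes from the study of lifted Markov chains \cite{dhn,clp}, and our estimate of $u(x_0)$ is the usual Dirichlet principle. In Theorem~\ref{main}, the transitions are affine walks of the kind studied in \cite{cdg}, property \eqref{bias} is the abelian case of the argument of Alon and Roichman \cite{ar}, and the idea that an expander step looks like a fresh sample to a machine with little memory comes from \cite{inw}.

\end{document}
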